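# Screening interactions in few rounds: the limits of levelwise search

Claude

*Autonomous unpublished manuscript*

## Abstract

Screening the interactions of a black-box model has two costs: the number of model evaluations and the number of sequential rounds in which they are requested. Meta-ANOVA screens $K$ levels in $K$ rounds, with a number of evaluations proportional to the number $M$ of candidate interactions. We study how far this can be improved for worst-case black-box models, with $K$ and the sample size fixed and $M\to\infty$.

We prove that no round can be removed for free. If the data points differ pairwise in more than $2K$ features, any randomized algorithm that reproduces the screening in $K-1$ rounds needs $\Omega(M^{1+\varphi^{-K}})$ evaluations, where $\varphi$ is the golden ratio.

We also prove that the penalty in the exponent is indeed exponentially small. A randomized algorithm that is given $M$ uses $M^{1+\varepsilon+o(1)}$ evaluations and $O(\log K\cdot\log(2K/\varepsilon))$ rounds. This number of rounds, capped at $K$, is optimal up to a factor $O(\log K)$. Computation between evaluations is not counted.

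## 1 Introduction

A prediction model is easier to interpret once it is written as a sum of low-dimensional interactions. With $p$ features there are $\binom pk$ interactions of order $k$, so most of them have to be discarded before anything is fitted. Meta-ANOVA, proposed by Choi, Park, Park, Kim and Kim [1], does this by evaluating the black-box model. It computes an importance score for a set of features only when all proper subsets of that set have passed their thresholds.

This rule is economical, but it is sequential: level $k+1$ cannot start until level $k$ is finished. When a model is evaluated in large parallel batches or through a remote service, the number of batches is a cost of its own. It is therefore natural to ask whether the same interactions can be selected in fewer rounds.

We answer this question in terms of the number $M$ of scores that Meta-ANOVA computes. All statements concern fixed $K$ and worst-case models. The lower bounds assume that the data points differ pairwise in more than $2K$ features. Our contributions are the following.

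- We show that $r<K$ rounds require $\Omega(M^{1+\varphi^{-r-1}})$ evaluations, even for smooth models. Thus exactly $K$ rounds are needed at cost $M^{1+o(1)}$.
- We give a randomized algorithm whose number of rounds at cost $M^{1+\varepsilon+o(1)}$ is logarithmic in $1/\varepsilon$. For large $K$, removing one round and removing half of the rounds both cost $M^{1+e^{-\Theta(K)}}$. The known guarantee, obtained by merging levels, is never below $M^{1+1/r}$ when $r<K$.
- We determine the optimal exponent exactly when $r\le2$ or $K\le4$. The latter range includes the experiments of [1], and the exponent there is $K/r$ for $r\le K$.

Section 2 reviews earlier work, Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

## 2 Related works

### 2.1 Interactions of black-box models

Hooker [2] used an Apriori-type search to find additive structure in a black-box function, and Meta-ANOVA [1] combines such a search with a derivative-based score. For independent features, Saltelli [3] and Owen [4] showed how evaluations can be shared among variance-based indices. We use their idea in Proposition 3.6.

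Erginbas, Kang, Polito and Ramchandran [5] recover exactly sparse polynomials on the Boolean cube with limited adaptivity. Their algorithms rely on sparsity over the whole cube, which we do not assume.

### 2.2 Levelwise search and rounds

Levelwise search originates with the Apriori algorithm [6]. Mannila and Toivonen [7] bounded its query complexity by the border of the selected family, with no restriction on rounds. Two-pass methods such as [8] sample the transactions of a database, which a black-box model does not have.

The closest work is that of Geerts, Goethals and Van den Bussche [9]. They use the Kruskal–Katona theorem to bound the number of future candidates, so that levels can be merged safely. The upper bound in Theorem 3.5 is a consequence of their idea. Their count is tight, but it gives no lower bound for other algorithms, and Theorem 3.3 does better for large $K$.

Our algorithm splits families of tuples into uniform parts, as in [10], and studies the resulting submodular functions, as in [11]. Round-by-round lower bounds from hidden random structures go back at least to Karp, Upfal and Wigderson [12].

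## 3 Main results

### 3.1 The screening problem

Let $\mathbf x^1,\dots,\mathbf x^n$ be the input data, with $n\ge2$, and let $f$ be the black-box model. For $\mathbf j\subseteq[p]$, let $\widehat D_{\mathbf j}$ be the iterated central difference quotient in the features of $\mathbf j$. For binary features it is the iterated partial difference. The importance score of [1] is

$$\hat I(\mathbf j)=\frac1n\sum_{i=1}^n\operatorname{Var}_{i'}\Big\{\widehat D_{\mathbf j}f(\mathbf x^i_{\mathbf j},\mathbf x^{i'}_{\mathbf j^c})\Big\},$$

where $i'$ is uniform on $[n]$. It takes at most $2^{|\mathbf j|}n^2$ evaluations.

We omit the preliminary screening of single features and let $\mathcal S_1$ consist of all singletons. Given thresholds $\gamma_k$, Meta-ANOVA computes

$$\mathcal C_k=\{\mathbf j\in\mathcal S_k:\hat I(\mathbf j)>\gamma_k\},\qquad k=1,\dots,K,$$

where $\mathcal S_{k+1}$ consists of the $(k+1)$-sets whose $k$-subsets all belong to $\mathcal C_k$. We call the members of $\mathcal C=\bigcup_{k\le K}\mathcal C_k$ *retained*, and the members of $\mathcal S=\bigcup_{k\le K}\mathcal S_k$ *candidates*. The family $\mathcal C$ is *hereditary*, that is, closed under taking nonempty subsets.

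An *$r$-round algorithm* is given the data, the bandwidths, the thresholds and a number $M\ge|\mathcal S|$. It evaluates $f$ in $r$ batches. The points of a batch are arbitrary and may depend on earlier answers and on random bits. The algorithm must output $\mathcal C$ with probability at least $2/3$.

Let $N_r(K,M)$ be the least worst-case number of evaluations of such an algorithm, and put

$$\alpha(K,r)=\limsup_{M\to\infty}\frac{\log N_r(K,M)}{\log M}.$$

Here $K\ge2$ and $n$ are fixed, and constants in evaluation counts may depend on them.

We call the data *separated* if any two data points differ in more than $2K$ features. This holds almost surely for independent observations with continuous features when $p>2K$. A *query* asks whether a given set belongs to $\mathcal C$. The following lemma, proved in Section A.1, shows that evaluations and queries are equivalent.

**Lemma 3.1.** *A query can be answered by at most $3^Kn^2$ simultaneous evaluations. Conversely, suppose that the data are separated and $0<\gamma_k<2/9$ for all $k$. For every hereditary family $\mathcal C$ of sets of size at most $K$, there is an infinitely differentiable model $f_{\mathcal C}$ whose retained family is $\mathcal C$. Each value $f_{\mathcal C}(\mathbf x)$ is determined by at most $2^K$ queries, which can be chosen without knowing $\mathcal C$.*

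Deciding whether any singleton is retained takes $\Omega(p)$ queries. Hence $\alpha(K,r)=1$ for $r\ge K$.

### 3.2 Every round is necessary

Let $F_1=F_2=1,F_3=2,\dots$ be the Fibonacci numbers, and let $\varphi=(1+\sqrt5)/2$. The next theorem is proved in Section A.2.

**Theorem 3.2.** *For $1\le r<K$,*

$$N_r(K,M)=\Omega\big(M^{1+1/(F_{r+2}-1)}\big).$$

*In particular, $\alpha(K,r)>1+\varphi^{-r-1}$. In a suitable dimension $p\le M$, the bound holds for every separated data set, all thresholds in $(0,2/9)$, and infinitely differentiable models.*

The hard family is built from a random tree. The next layer of the tree can always be searched with $O(M)$ queries, but the next two layers cannot. Heredity forces the family to contain many sets that are not paths of the tree. The Fibonacci numbers arise from keeping these sets within the budget $M$.

### 3.3 Screening with sampled look-ahead

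A level that is too large to be enumerated can still be sampled. The sample shows which small sets have many retained supersets. Few sets can have this property, so they can be given a budget of their own.

A *list* $\mathcal L$ is a nonempty family of ordered $k$-tuples of distinct features. For $A\subseteq[k]$, write $J_A$ for the restriction of a tuple $J$ to the positions in $A$, and let $\mathcal L_A=\{J_A:J\in\mathcal L\}$. A tuple is retained if its set of entries is retained.

A list is *uniform* if, for each $A$, the fibres of the map $\mathcal L\to\mathcal L_A$ have equal sizes up to a factor $\operatorname{polylog}M$. Section A.3 specifies this factor and shows that every list splits into $\operatorname{polylog}M$ uniform lists.

**Algorithm S (sampled look-ahead).** For each $k\le K$, start with the list of all $k$-tuples. In every round, treat all current lists $\mathcal L$ in parallel as follows.

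- **Step 1: Sampling.** For each nonempty $B\subseteq[k]$, query each member of $\mathcal L_B$ independently with probability $q_B=\min\{1,M^{1+\varepsilon}/|\mathcal L_B|\}$.
- **Step 2: Counting.** For $J\in\mathcal L$ and $A\subseteq B$, let $Z_{AB}(J)$ be the number of sampled members of $\mathcal L_B$ that are retained and extend $J_A$.
- **Step 3: Splitting.** Partition $\mathcal L$ according to the vector of values $\lceil\log_2(1+Z_{AB}(J))\rceil$. Split each class into uniform lists.

At the end, output all sets that were found to be retained.

The analysis of this algorithm is in Section A.3.

**Theorem 3.3.** *Let $0<\varepsilon\le1$ and $\Lambda=\log(2K/\varepsilon)$. There is an absolute constant $C$ such that, with probability tending to one as $M\to\infty$, Algorithm S finds $\mathcal C$ within*

$$C\Lambda\log(2+K/\Lambda)$$

*rounds, using $M^{1+\varepsilon}\operatorname{polylog}M$ evaluations. No assumption on the model or the data is needed.*

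Let $R(K,\varepsilon)$ be the least $r$ with $\alpha(K,r)\le1+\varepsilon$. The following consequence is derived in Section A.5.

**Corollary 3.4.** *There are absolute constants $c,C>0$ such that, for $0<\varepsilon\le1$,*

$$c\min\{K,\Lambda\}\le R(K,\varepsilon)\le\min\{K,\;C\Lambda\log(2+K/\Lambda)\},$$

*and $R(K,\varepsilon)=K$ when $\varepsilon\le\varphi^{-K}$. For all sufficiently large $K$ and $K/2\le r<K$,*

$$\varphi^{-K}\le\alpha(K,r)-1\le e^{-cK}.$$

### 3.4 Few rounds and low orders

For $r<K$, let $\beta=\beta(K,r)$ be the maximum of $\min_t a_t/a_{t-1}$ over integers $1=a_0<a_1<\dots<a_r=K$. Then $\lfloor K^{1/r}\rfloor\le\beta\le K^{1/r}$ and $\beta\ge1+1/r$. Merging levels attains the exponent $\beta$. The next theorem, proved in Section A.4, shows that this is nearly optimal when $\beta$ is large.

**Theorem 3.5.** *For $r<K$, we have $\beta-1/\beta\le\alpha(K,r)\le\beta$. If $r\le2$ or $K\le4$, then $\alpha(K,r)=\beta$.*

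For example, four levels have exponents $1$, $4/3$, $2$ and $4$ with four, three, two and one rounds, respectively.

### 3.5 Remarks about computational complexity

We count only evaluations and rounds. Algorithm S stores up to $p^K$ tuples for each $k$, and the power of $\log M$ in its cost grows quickly with $K$. Its role is to locate the limit, and we do not propose it as a practical replacement for Meta-ANOVA.

The hard models agree with a sparse functional ANOVA model only near the data. The lower bounds therefore do not apply to models known to be sparse everywhere. The distribution used in the score also matters, as the following application of the bilinear identities of [3, 4] shows. It is proved in Section A.6.

**Proposition 3.6.** *Let $\mathbf X$ be uniform on $\{0,1\}^p$ and let $|f|\le1$. Suppose that screening uses the population score $I(\mathbf j)=\operatorname{Var}\widehat D_{\mathbf j}f(\mathbf X)$, and that every candidate satisfies $|I(\mathbf j)-\gamma_{|\mathbf j|}|\ge\eta$ for a known $\eta\in(0,1]$. Then $\lceil\log_2(K+2)\rceil-1$ rounds and $O(M\eta^{-2}\log M)$ evaluations suffice.*

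## 4 Conclusion

For worst-case models, the number of rounds of Meta-ANOVA cannot be reduced without increasing the exponent of its cost. The increase that is required is exponentially small in $K$, far below the guarantee obtained by merging levels.

Three questions remain open: whether the factor $\log(2+K/\Lambda)$ in Corollary 3.4 is needed, whether $\varphi$ is the true base of the exponential, and whether Theorem 3.3 has a deterministic counterpart.

## References

[1] Y. Choi, S. Park, C. Park, D. Kim and Y. Kim. Meta-ANOVA: Screening interactions for interpretable machine learning. arXiv:2408.00973, 2024.

[2] G. Hooker. Discovering additive structure in black box functions. *KDD*, 2004.

[3] A. Saltelli. Making best use of model evaluations to compute sensitivity indices. *Computer Physics Communications* 145, 2002.

[4] A. B. Owen. Variance components and generalized Sobol' indices. *SIAM/ASA Journal on Uncertainty Quantification* 1, 2013.

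[5] Y. E. Erginbas, J. S. Kang, E. Polito and K. Ramchandran. Adaptive sparse Möbius transforms for learning polynomials. arXiv:2602.06246, 2026.

[6] R. Agrawal and R. Srikant. Fast algorithms for mining association rules. *VLDB*, 1994.

[7] H. Mannila and H. Toivonen. Levelwise search and borders of theories in knowledge discovery. *Data Mining and Knowledge Discovery* 1, 1997.

[8] H. Toivonen. Sampling large databases for association rules. *VLDB*, 1996.

[9] F. Geerts, B. Goethals and J. Van den Bussche. Tight upper bounds on the number of candidate patterns. *ACM Transactions on Database Systems* 30, 2005.

[10] N. Alon, I. Newman, A. Shen, G. Tardos and N. Vereshchagin. Partitioning multi-dimensional sets in a small number of "uniform" parts. *European Journal of Combinatorics* 28, 2007.

[11] D. Marx. Tractable hypergraph properties for constraint satisfaction and conjunctive queries. *Journal of the ACM* 60, 2013.

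[12] R. M. Karp, E. Upfal and A. Wigderson. The complexity of parallel search. *Journal of Computer and System Sciences* 36, 1988.

## Appendix A: Proofs

### A.1 Proof of Lemma 3.1

A set is retained exactly when all of its nonempty subsets pass their thresholds. Computing these scores takes at most $\sum_{\mathbf l\subseteq\mathbf j}2^{|\mathbf l|}n^2\le3^Kn^2$ evaluations.

For the converse, consider the finite set of points $\mathbf z$ consisting of the data and all points used in scores of order at most $K$. Let $\delta>0$ be smaller than every nonzero difference $|z_a-x^i_a|$. Choose smooth functions $\zeta,\psi,\chi$ such that:

- $\zeta\ge0$, $\zeta(0)=0$, and $\zeta(t)=1$ for $|t|\ge\delta/2$;
- $\psi(t)=0$ for $|t|\le\delta/2$, and $\psi(t)=t$ for $|t|\ge\delta$;
- $\chi=1$ on $[0,K]$, and $\chi=0$ on $[K+1,\infty)$.

Define

$$f_{\mathcal C}(\mathbf x)=\sum_{i\le n/2}\chi\Big(\sum_{a=1}^p\zeta(x_a-x_a^i)\Big)\sum_{\mathbf l\in\mathcal C}\prod_{a\in\mathbf l}\psi(x_a-x_a^i).$$

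A point $\mathbf z$ used in $\widehat D_{\mathbf j}f(\mathbf x^i_{\mathbf j},\mathbf x^{i'}_{\mathbf j^c})$ agrees with $\mathbf x^{i'}$ outside $\mathbf j$. It therefore differs from every other data point in more than $K$ features, and

$$f_{\mathcal C}(\mathbf z)=\mathbb 1\{i'\le n/2\}\sum_{\mathbf l\in\mathcal C,\ \mathbf l\subseteq\mathbf j}\ \prod_{a\in\mathbf l}(z_a-x_a^{i'}).$$

The operator $\widehat D_{\mathbf j}$ extracts the coefficient of $\mathbf l=\mathbf j$. Hence $\hat I(\mathbf j)=\theta(1-\theta)\mathbb 1\{\mathbf j\in\mathcal C\}$, where $\theta=\lfloor n/2\rfloor/n$. Since $\theta(1-\theta)\ge2/9$, the retained family is $\mathcal C$.

At an arbitrary point $\mathbf x$, the $i$th term vanishes unless $U_i=\{a:|x_a-x_a^i|\ge\delta/2\}$ has at most $K$ elements. By separation, this holds for at most one $i$. That term depends only on which subsets of $U_i$ belong to $\mathcal C$. $\square$

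From now on we count queries. In the lower bounds we stop the algorithm after its allowance of $N$ queries, whatever answers it receives.

### A.2 Proof of Theorem 3.2

The case $r=1$ follows from the bound $\Omega(M^K)$ in Section A.4. Let $k=r+1\ge3$, and let $s$ be a large integer.

**Parameters.** Divide the features into parts $X_1,\dots,X_k$ of sizes $n_t=s^{F_{k+1-t}}$. Put $m=n_2\cdots n_k$. The identity $F_1+\dots+F_i=F_{i+2}-1$ gives

$$m=s^{F_{k+1}-1},\qquad n_t=s\,n_{t+2}\cdots n_k\quad(t<k).$$

Let $b_t=n_{t+1}$ for $t\le k-2$, and let $b_{k-1}=1$. Put $\theta_t=b_t/n_t\le1$ and $w_t=b_1\cdots b_t$, with $w_0=1$. Then

$$w_{t-1}n_tn_{t+1}=sm\qquad(t<k),\tag{1}$$

$$w_{t-1}n_t\le m,\qquad w_{t-1}n_{t+1}\cdots n_k\le m\qquad(t\le k).\tag{2}$$

**The random family.** Choose $J$ uniformly from $X_1\times\dots\times X_k$. For $1\le t<k$, give each $\sigma\in X_1\times\dots\times X_t$ an independent Bernoulli$(\theta_t)$ coin $\xi(\sigma)$, except that the coins of the prefixes $J_{\le t}$ are set to one. Let $R_t$ consist of the $t$-tuples whose nonempty prefixes all have coin one. The set $R_0$ consists of the empty tuple.

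A *transversal* is a set with at most one feature in each part. Let $\mathcal C$ consist of the nonempty transversals that miss some part and have the following property: if $X_t$ is the first part missed, then the features in $X_1,\dots,X_{t-1}$ form a member of $R_{t-1}$. Both $\mathcal C$ and $\mathcal C\cup\{J\}$ are hereditary, and they have the same candidates.

**Counting candidates.** Classifying tuples by the length of their common prefix with $J$ gives $\mathbb E|R_t|\le kw_t$. By Markov's inequality, with probability at least $0.9$ we have $|R_t|\le10k^2w_t$ for all $t$. On this event, the second bound in (2) gives $|\mathcal C|=O(m)$.

A candidate outside $\mathcal C$ is a minimal set outside $\mathcal C$. There are two kinds.

- If it is a transversal, it belongs to $R_{t-1}\times X_t$ for some $t$. There are $O(m)$ such sets by (2).
- Otherwise it is a pair of retained features in one part. There are $O(|R_1|^2+n_2^2)=O(m)$ such pairs, because $w_1=n_2$ and $w_1n_2\le m$.

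Thus $|\mathcal S|\le C_Km$ with probability at least $0.9$.

**The chance of querying $J$.** Fix the random bits of the algorithm and run it on $\mathcal C$. We may ignore queries that are not transversals. For $1\le t\le r$, let $E_t$ be the event that no query before round $t$ contains $J_{\le t}$, and some query of round $t$ contains $J_{\le t+1}$.

If $J$ is queried, then some $E_t$ occurs. Indeed, take the least $t$ such that a query in the first $t$ rounds contains $J_{\le t+1}$.

Let $\mathbb P_0$ be the law under which no coins are forced, so that $J$ is independent of the run. Our law has density $\prod_{l<k}\xi(J_{\le l})/\theta_l$ with respect to $\mathbb P_0$. The coins $\xi(J_{\le l})$ with $l\ge t$ affect only the answers to queries containing $J_{\le t}$. Hence, given $J$ and the other coins, they do not affect $E_t$. Integrating them out and using (1), we obtain

$$\mathbb P(E_t)\le\frac{\mathbb P_0(E_t)}{\theta_1\cdots\theta_{t-1}}\le\frac{N}{\theta_1\cdots\theta_{t-1}\,n_1\cdots n_{t+1}}=\frac N{sm}.$$

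Take the largest $s$ with $C_Km\le M$. Whenever $|\mathcal S|\le M$, a correct algorithm succeeds on both $\mathcal C$ and $\mathcal C\cup\{J\}$ with probability at least $1/3$, using the same random bits. It can succeed on both only by querying $J$. Therefore $rN/(sm)\ge0.3$. Since $m=\Theta(M)$ and $s=m^{1/(F_{r+2}-1)}$, the bound follows. Finally, $F_{r+2}\le\varphi^{r+1}$. $\square$

### A.3 Proof of Theorem 3.3

**Uniform lists.** Let $\lambda=(1+K\log_2M)^{2^K}$. Given a list $\mathcal L$, label each tuple by the dyadic ranges of the sizes of its $2^k$ fibres. Since $|\mathcal L|\le M^K$, some label class $\mathcal L'$ has at least $|\mathcal L|/\lambda$ members. If its ranges are $[d_A,2d_A)$, then $|\mathcal L'_A|\le|\mathcal L|/d_A$.

Repeatedly delete from $\mathcal L'$ any nonempty $A$-fibre whose current size is below $d_A/(2^{K+1}\lambda)$. At most $|\mathcal L|/(2\lambda)$ tuples are lost. The remainder has at least $|\mathcal L|/(2\lambda)$ members, and for each $A$ its fibre sizes agree up to a factor $2^{K+2}\lambda$. We take this factor as the definition of uniformity.

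Removing this sublist from $\mathcal L$ and repeating splits $\mathcal L$ into $O(\lambda\log M)$ uniform lists. The initial lists are uniform by symmetry. Hence a fixed number of rounds creates $\operatorname{polylog}M$ lists, and the cost is $M^{1+\varepsilon}\operatorname{polylog}M$ with high probability.

**Sampling errors.** Given the earlier rounds, each count $Z_{AB}(J)$ is binomial, with some mean $\mu$. There are polynomially many counts. By Chernoff's bound, with probability $1-o(1)$ all of them satisfy

$$\mu/2-\log^2M\le Z_{AB}(J)\le2\mu+\log^2M.\tag{3}$$

Fix $T$. Suppose that, for arbitrarily large $M$, there is a run satisfying (3) in which some retained $k$-tuple $J$ is not queried in round $T+1$. It suffices to prove that $T=O(\Lambda\log(2+K/\Lambda))$ with an absolute constant.

**Passing to exponents.** Let $\mathcal L^t$ be the list containing $J$ after $t$ rounds. These lists are nested. Along a subsequence, $k$ is constant and all the limits

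$$H_t(A)=\lim_{M\to\infty}\log_M|\mathcal L^t_A|\qquad(0\le t\le T,\ A\subseteq[k])$$

exist. They are nonincreasing in $t$ and nondecreasing in $A$. We have $H_t(\{i\})\le1$ because $p\le M$, and $H_T([k])\ge1+\varepsilon$ because $J$ is not queried. Write $H_t(B\mid A)=H_t(A\cup B)-H_t(A)$. We need three properties.

**(P1)** *$H_t(B\mid A)$ is nonincreasing in $t$ and in $A$.*

By uniformity, $J_A$ has $M^{H_t(B\mid A)+o(1)}$ extensions in $\mathcal L^t_{A\cup B}$. This number can only decrease when the list shrinks or more entries are fixed.

**(P2)** *If $t<T$ and $H_t(B\setminus\{i\})\le1$ for every $i\in B$, then $H_{t+1}(B)\le1$.*

Suppose that $A\ne\emptyset$ and $H_t(A)\le1$. For large $M$, all of $\mathcal L^t_A$ is queried in round $t+1$, so $Z_{AA}(J)=1$. Every tuple of $\mathcal L^{t+1}$ has the same label as $J$. Therefore

$$H_t(A)\le1\ \Longrightarrow\ \text{every member of }\mathcal L^{t+1}_A\text{ is retained}.\tag{4}$$

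Under the hypothesis of (P2), every member of $\mathcal L^{t+1}_B$ is thus an ordering of a candidate. There are at most $K!\,M$ such orderings.

**(P3)** *Let $t<u\le T$, $A\subseteq B$ and $0\le y\le H_u(B\mid A)$. If $H_{u-1}(B)\le1$ and $H_t(B)\le1+y$, then $H_{t+1}(A)\le1-y$.*

We may assume $B\ne\emptyset$, and we have $y\le1$. By (4), all members of $\mathcal L^u_B$ are retained. Hence $J_A$ has at least $M^{y-o(1)}$ retained extensions in $\mathcal L^u_B\subseteq\mathcal L^t_B$.

In round $t+1$, either $q_B=1$ and the counts are exact, or $q_BM^y\ge M^{\varepsilon-o(1)}$ and the additive errors in (3) are negligible. In both cases,

$$Z_{AB}(J)\ge q_BM^{y-o(1)},\qquad Z_{\emptyset B}(J)\le q_BM^{1+o(1)}.$$

By Step 3, every member of $\mathcal L^{t+1}_A$ has at least $Z_{AB}(J)/2$ sampled retained extensions. Different members have different extensions. Thus $|\mathcal L^{t+1}_A|\le M^{1-y+o(1)}$, which proves (P3).

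**Peeling.** Define the *slope* of a nonempty set $A$ at time $t$ by

$$v_t(A)=\min_{i\in A}H_t(\{i\}\mid A\setminus\{i\})\le1.$$

By (P1), the slope is nonincreasing in $t$ and in $A$. In particular, at any time $s\le u$, deleting an element from a subset of $A$ lowers $H_s$ by at least $v_u(A)$.

Suppose that $H_t(A)>1$. To *peel $A$ at time $t$*, repeatedly delete an element that attains the slope of the current set, breaking ties in a fixed way. Stop just before the deletion that would make $H_t\le1$. Let $A'$ be the result, and put $v'=v_t(A')$ and $d=|A\setminus A'|+1$.

Including that last deletion gives a chain $A_0\subset A_1\subset\dots\subset A_d=A$, in which $A_1=A'$ and $H_t(A_0)\le1$. All increments of $H_t$ along the chain are at most $v'$. For every $u\ge t$, it follows that

$$1+(d-1)v_u(A)<H_t(A)\le1+dv'.\tag{5}$$

**Lemma A.1.** *Let $t\le u\le T$, $H_u(A)>1$ and $v=v_u(A)>0$. If peeling $A$ at time $t$ gives $v'\le4v/3$, then $u-t=O(\log2d)$ with an absolute constant.*

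*Proof.* Assume $u>t$. At every time $s\in[t,u]$, all increments of $H_s$ along the chain lie in $[v,4v/3]$. Let

$$l_s=\max\{i:H_s(A_i)\le1\},\qquad L=l_{u-1}<d.$$

The sequence $l_s$ is nondecreasing. Fix $s$ with $t\le s\le u-3$.

First, $1<H_s(A_{l_s+1})\le1+4v/3$. Thus $A_{l_s+1}$ has at least two elements, and deleting any two of them brings $H_s$ below one. Two applications of (P2) give $l_{s+2}\ge l_s+1$.

Second, let $D=\min\{l_s,L-l_s\}$. We apply (P3) at time $s$ to $A_{l_s-D}\subseteq A_{l_s+D}$ with $y=2Dv$. Its hypotheses hold because

$$H_{u-1}(A_{l_s+D})\le1,\qquad H_u(A_{l_s+D}\mid A_{l_s-D})\ge2Dv,\qquad H_s(A_{l_s+D})\le1+\tfrac43Dv.$$

We obtain $H_{s+1}(A_{l_s-D})\le1-2Dv$. The next $\lfloor3D/2\rfloor$ increments add at most $2Dv$, so $l_{s+1}\ge l_s+\lfloor D/2\rfloor$.

Together, these bounds give

$$L\ge l_{s+2}\ge l_s+\max\Big\{1,\tfrac13\min\{l_s,L-l_s\}\Big\}.$$

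Hence $l_s$ grows geometrically until it reaches $L/2$, and then $L-l_s$ shrinks geometrically. This can continue for only $O(\log2d)$ steps. $\square$

**Summing over phases.** We go backward in time. Put $u_0=T$, peel $[k]$ at time $T$, and call the result $A^0$ and its slope $v^0$. By (5), $v^0\ge\varepsilon/K$.

Suppose that $u_i>0$. Let $u_{i+1}$ be the largest $t<u_i$ at which peeling $A^i$ gives a slope above $4v^i/3$. If there is no such time, let $u_{i+1}=0$. Let $A^{i+1}$ and $v^{i+1}\ge v^i$ be the result and the slope of peeling $A^i$ at time $u_{i+1}$, and put $\Delta_i=|A^i\setminus A^{i+1}|$.

Peeling $A^i$ at time $u_{i+1}+1$ gives a slope at most $4v^i/3$. This also holds if that time equals $u_i$, since peeling then leaves $A^i$ unchanged. Let $d$ be the length of the resulting chain. Using (5) at the two times, we get

$$(d-1)v^i<H_{u_{i+1}+1}(A^i)-1\le H_{u_{i+1}}(A^i)-1\le(\Delta_i+1)v^{i+1}.$$

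Lemma A.1 now gives

$$u_i-u_{i+1}=O\big(\log(2+\Delta_i)+\log(v^{i+1}/v^i)\big).$$

The slope grows by a factor at least $4/3$ in every phase except possibly the last, and it never exceeds one. So there are $P=O(\Lambda)$ phases, and the terms $\log(v^{i+1}/v^i)$ sum to at most $\Lambda$. Since $\sum_i\Delta_i\le K$, concavity of the logarithm gives

$$T=O\big(P\log(2+K/P)+\Lambda\big)=O\big(\Lambda\log(2+K/\Lambda)\big).$$

The last step uses that $x\log(2+K/x)$ is increasing in $x$. $\square$

### A.4 Proof of Theorem 3.5

**Upper bound.** We use the following consequence of the Kruskal–Katona theorem; see [9]. Given at most $M$ sets of size $a$ and an integer $\ell\ge a$, there are $O(M^{\ell/a})$ sets of size $\ell$ whose $a$-subsets all lie in the given family.

Let $b_0=1$ and $b_t=\lfloor\beta b_{t-1}\rfloor+1$. All consecutive ratios exceed $\beta$, so the maximality of $\beta$ forces $b_r>K$. Before round $t$, the family $\mathcal S_{b_{t-1}}$ is known. In round $t$, query every set of size from $b_{t-1}$ to $\min\{b_t-1,K\}$ whose $b_{t-1}$-subsets are all candidates. This takes $O(M^\beta)$ queries and determines all levels below $b_t$.

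**Lower bound.** Let $(a_t)$ attain $\beta$. Put $v_t=1/a_t$ for $t<r$ and $v_r=v_{r+1}=0$. For a large integer $m$, let $q_t=\lceil m^{v_{t-1}-v_t}\rceil$.

Take $K$ parts, each a copy of $[q_1]\times\dots\times[q_r]$. Let $J$ consist of one independent uniform feature from each part. Let $B_t$ be the set of features that share their first $t$ digits with the member of $J$ in their part, and put $B_{r+1}=B_r=J$. Then $|B_t|=O(m^{v_t})$.

Retain a set of size in $[a_{t-1},a_t)$ exactly when it is a transversal contained in $B_t$. Retain $J$ according to a fair coin. This family is hereditary. There are $O(m)$ singletons, and every candidate of size in $(a_{t-1},a_t]$ lies in $B_t$. Hence $|\mathcal S|=O(m)$, and we may take $m=\Theta(M)$.

Fix the random bits of an algorithm. Consider the modified run in which a query of round $t$ is answered truthfully if its size is below $a_t$, and negatively otherwise. This run does not depend on the coin, and its queries in round $t$ depend only on $B_{t-1}$.

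An answer in round $t$ can be wrong only for a transversal of size at least $a_t$ contained in $B_{t+1}$. Given $B_{t-1}$, each query has this property with probability at most

$$(q_tq_{t+1})^{-a_t}\le m^{-e_t},\qquad e_t=a_t(v_{t-1}-v_{t+1}).$$

If no answer is wrong, the true and modified runs coincide. The success probability is therefore at most $1/2+N\max_t m^{-e_t}$, which gives $N=\Omega(M^{\min_te_t})$.

For $t\le r-2$, we have $e_t=a_t/a_{t-1}-a_t/a_{t+1}\ge\beta-1/\beta$. For $t\ge r-1$, we have $e_t=a_t/a_{t-1}\ge\beta$. This proves the general bound and the equality for $r\le2$. The only remaining case with $K\le4$ is $(K,r)=(4,3)$. There $\beta=4/3$ and $(e_1,e_2,e_3)=(4/3,3/2,4/3)$. $\square$

### A.5 Proof of Corollary 3.4

The upper bound on $R=R(K,\varepsilon)$ follows from Theorem 3.3 and $\alpha(K,K)=1$.

Suppose that $R<K$. Theorem 3.2 gives $\varepsilon>\varphi^{-R-1}\ge\varphi^{-K}$. Theorem 3.5 gives $\beta-1/\beta\le2$, so $\beta<3$ and $K<3^R$. Thus $\Lambda=O(R)$.

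In the last assertion, the lower bound is Theorem 3.2. For the upper bound, take $\varepsilon=e^{-cK}$. Then $\Lambda\le2cK$ for large $K$, and Theorem 3.3 uses at most $2cCK\log(2+1/(2c))$ rounds. This is at most $K/2$ when $c$ is small. $\square$

### A.6 Proof of Proposition 3.6

Let $\mathbf X\oplus\mathbf u$ be $\mathbf X$ with the features in $\mathbf u$ flipped. Split each set $\mathbf u$ into disjoint halves $\mathbf u',\mathbf u''$ whose sizes differ by at most one. Expanding the variance and using invariance under flips gives

$$I(\mathbf j)=2^{|\mathbf j|}\sum_{\mathbf u\subseteq\mathbf j}(-1)^{|\mathbf u|}\,\mathbb E\big[f(\mathbf X\oplus\mathbf u')f(\mathbf X\oplus\mathbf u'')\big]-4^{|\mathbf j|}\Big(\mathbb E\big[f(\mathbf X)(-1)^{\sum_{a\in\mathbf j}X_a}\big]\Big)^2.$$

Draw $O(\eta^{-2}\log M)$ independent copies of $\mathbf X$ and replace the expectations by sample means. By Hoeffding's inequality and a union bound, with probability at least $2/3$ all resulting estimates with $|\mathbf j|\le K$ have error below $\eta$.

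In each round, evaluate $f(\mathbf X\oplus\mathbf u)$ at every sampled point, for $\mathbf u=\emptyset$ and every candidate $\mathbf u$ known so far. If the candidates of size at most $b$ are known, these values determine the estimates for all candidates of size at most $2b$. The candidates of size at most $2b+1$ then become known. Starting from $b=1$, we see that $r$ rounds settle $2^{r+1}-2$ levels. $\square$
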